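# Orlicz-Sobolev Transport without the Root Relaxations: Nearly Linear Time on Every Graph and Polylogarithmic Updates on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Nguyen, Hino and Fukumizu showed that Orlicz-Sobolev transport (OST) between unbalanced measures on a graph reduces to a univariate optimization problem. Their formula rests on two relaxations: the critic is bounded only at a root, and its derivative is controlled only along shortest paths from that root. Either one can inflate the value by an arbitrarily large factor. We remove both and extend the formula to the resulting problem. For discrete measures on any graph with $m$ edges, we compute its value to relative error $\varepsilon$ in $m\log^{O(1)}(m/\varepsilon)$ expected operations. This bound is uniform over all $N$-functions and all real lengths, masses and critic bounds. On graphs of bounded treewidth with comparable upper and lower critic bounds, we also maintain the value in $(\varepsilon^{-1}\log m)^{O(1)}$ operations per change of a mass.

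## 1 Introduction

Orlicz geometry replaces the power $t^p$ in a transport distance by a general convex function $\Phi$. On graphs, generalized Sobolev transport [3] made this geometry inexpensive for probability measures. Le et al. [1] treated measures $\mu,\nu$ of different total mass. They start from the dual of entropy partial transport (EPT) [2], whose critics are the $b$-Lipschitz functions satisfying

$$-w_2-\tfrac{b\lambda}{2}\le f\le w_1+\tfrac{b\lambda}{2}\quad\text{on }\mathbb G,\tag{1}$$

where $w_1,w_2\ge0$ are weight functions and $\lambda\ge0$. They replace the Lipschitz condition by an Orlicz bound on the derivative along shortest paths from a root $z_0$. They also replace (1) by the single condition

$$f(z_0)\in\mathcal I_\alpha:=\big[-w_2(z_0)-\tfrac{b\lambda}2+\alpha,\ w_1(z_0)+\tfrac{b\lambda}2-\alpha\big].$$

With $\sigma=\mu-\nu$, their main result [1, Theorem 4.2] reads

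$$\mathcal{OS}_{\Phi,\alpha}(\mu,\nu)=\max_{y\in\mathcal I_\alpha}y\,\sigma(\mathbb G)+\inf_{k>0}\frac1k\Big(1+\int_{\mathbb G}\Phi\big(kb|\sigma(\Lambda(x))|\big)\,\omega(\mathrm dx)\Big).\tag{2}$$

Here $\Lambda(x)$ consists of the points whose shortest path from $z_0$ passes through $x$.

In (2), mass is created or destroyed only at the root, and it travels only along one tree. An outlier cannot be discarded where it lies, and parallel routes cannot share a load. We show that nearly linear computation is possible without either restriction.

**Contribution.** There are three results.

- We extend (2) to graphs with cycles and to critics bounded at every point (Theorem 3.2). Formula (2) is a special case, and it does not approximate the general value within any fixed factor (§5).
- We evaluate the extended formula to high accuracy in nearly linear time on every graph (Theorem 4.1). We assume no smoothness or doubling of $\Phi$, and the operation count does not depend on the magnitudes of the data.
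- On trees and graphs of bounded treewidth, we go below linear time (Theorem 4.2). After preprocessing the graph once, each support point costs polylogarithmically many operations at fixed accuracy.

**Organization.** Notation is fixed in §2. We give the formula in §3, the algorithms in §4, and the comparison with OST in §5. Earlier work is discussed in §6, and §7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected simple graph with $m\ge1$ edges of lengths $w_e>0$. We identify $\mathbb G$ with the union of its edges and orient each edge arbitrarily. The measures $\mu,\nu$ are finite and nonnegative, and $\sigma=\mu-\nu$. The reference measure $\omega$ is finite and atomless, and $b>0$.

**Orlicz functions.** An $N$-function is a strictly increasing convex $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its complementary function is $\Psi(s)=\sup_{t\ge0}(st-\Phi(t))$. For bounded $J$, Amemiya's formula [5, §3.3, Theorem 13] gives

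$$\sup\Big\{\int Jh\,\mathrm d\omega:\int\Psi(|h|/b)\,\mathrm d\omega\le1\Big\}=\inf_{k>0}\frac1k\Big(1+\int\Phi(kb|J|)\,\mathrm d\omega\Big).\tag{3}$$

The constraint on the left says that the Luxemburg norm $\|h\|_{L_\Psi}$ is at most $b$.

**Functions on graph.** The space $W\!L_\Psi$ consists of the continuous $f$ for which some $f'\in L_\Psi(\mathbb G,\omega)$ satisfies $f(y)-f(x)=\int_x^y f'\,\mathrm d\omega$ whenever $x$ precedes $y$ on an edge. On a tree oriented away from $z_0$, this is the space used in [1].

**Flows.** Add a point $\hat s$ and an arc from each $v\in V$ to $\hat s$. We denote this arc by $v$ as well, so the set of arcs is $A=E\cup V$. For $f\in\mathbb R^V$, put $f(\hat s)=0$ and $\nabla_af=f(\text{tail of }a)-f(\text{head of }a)$. A *$\sigma$-flow* is a vector $x\in\mathbb R^A$ with net outflow $\sigma_v$ at each $v\in V$. Equivalently,

$$\langle f,\sigma\rangle=\sum_{a\in A}x_a\nabla_af\quad\text{for all }f.$$

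A circulation is a $0$-flow.

We use two algorithms for exact minimum-cost flow with $M$ arcs and integer data bounded by $C\ge2$. One takes $M\log^{O(1)}(MC)$ expected time [6, Theorem 2.1]. The other is deterministic and takes $M^{1+o(1)}\log^2C$ time [7, Theorem 1.1].

## 3 Full Orlicz-Sobolev Transport: Keeping Every Edge and Every Bound

Let $\beta^\pm:\mathbb G\to[0,\infty]$ both be finite at some node $z_0$. The main example is given by (1).

**Definition 3.1 (Full OST).** We set

$$\mathcal{FS}_\Phi(\mu,\nu):=\sup\Big\{\int f\,\mathrm d\sigma:\ f\in W\!L_\Psi,\ \|f'\|_{L_\Psi}\le b,\ -\beta^-\le f\le\beta^+\Big\}.$$

Put $H_x(t)=\beta^+(x)t_++\beta^-(x)t_-$, with $0\cdot\infty=0$. For a finitely supported signed measure $\rho$, let $H(\rho)=\sum_xH_x(\rho(\{x\}))$. Let $\mathcal F(\sigma)$ be the set of pairs $(J,\rho)$, with $J$ bounded and Borel, such that

$$\int f\,\mathrm d\sigma=\int Jf'\,\mathrm d\omega+\int f\,\mathrm d\rho\qquad\text{for all }f\in W\!L_\Psi.$$

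Thus $J$ describes the transported mass, and $\rho$ the mass that is destroyed or created.

**Theorem 3.2 (Optimization formula for full OST).** We have

$$\mathcal{FS}_\Phi(\mu,\nu)=\inf_{k>0}\ \inf_{(J,\rho)\in\mathcal F(\sigma)}\Big\{H(\rho)+\frac1k\Big(1+\int_{\mathbb G}\Phi(kb|J|)\,\mathrm d\omega\Big)\Big\}.\tag{4}$$

See §A.1 for the proof. For computation we use the following setting.

**(D)** The measure $\omega$ is the length measure, and $\mu,\nu$ are supported on $V$. On every edge, each of $\beta^\pm$ is either finite and concave, or infinite at all interior points.

This covers the weights $a_0+a_1d_{\mathbb G}(z_0,\cdot)$ used in the experiments of [1]. After subdividing edges, it also covers finitely supported measures and piecewise linear bounds. Write

$$\varphi_e(t)=w_e\Phi(bt),\qquad \psi_e(\tau)=w_e\Psi\Big(\frac{|\tau|}{bw_e}\Big)=\sup_{t\ge0}\big(t|\tau|-\varphi_e(t)\big).$$

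**Corollary 3.3 (Discrete case).** Under (D),

$$\begin{aligned}\mathcal{FS}_\Phi(\mu,\nu)&=\max\Big\{\langle f,\sigma\rangle:\ f\in\mathbb R^V,\ \sum_{e\in E}\psi_e(\nabla_ef)\le1,\ -\beta^-\le f\le\beta^+\Big\}\\&=\inf_{s>0}\ \inf_{\sigma\text{-flows }x}\Big\{s+\sum_{e\in E}s\,\varphi_e(|x_e|/s)+\sum_{v\in V}H_v(x_v)\Big\}.\end{aligned}\tag{5}$$

See §A.2 for the proof.

## 4 Efficient Computation

**Model.** An *operation* is a real arithmetic operation, a comparison, or an evaluation of $\Phi$. Each edge comes with a number $c_e>0$ such that

$$\varphi_e(c_e)\le1\le\varphi_e(2c_e),$$

for example $c_e=\Phi^{-1}(1/w_e)/b$. These numbers do not depend on the measures. If $\Phi^{-1}$ is unavailable, a search on the binary exponent finds $c_e$ with $O(\log(2+|\log c_e|))$ evaluations.

For $0<\varepsilon\le1/2$, an *$\varepsilon$-estimate* is a number between $\mathcal{FS}_\Phi(\mu,\nu)$ and $(1+\varepsilon)\mathcal{FS}_\Phi(\mu,\nu)$.

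**Theorem 4.1 (Nearly linear time on every graph).** Assume (D) and put $L=\log(m/\varepsilon)$. An $\varepsilon$-estimate can be computed with $O(mL^4)$ operations and $O(L^2)$ minimum-cost circulation problems, each with $O(mL)$ arcs and integer data bounded by $(m/\varepsilon)^{O(1)}$. The total cost is

1. $mL^{O(1)}$ in expectation, using [6];
2. $m^{1+o(1)}L^{O(1)}$ deterministically, using [7].

If $\mathbb G$ is a tree, $O(mL^5)$ deterministic operations suffice, with no external flow solver. All constants are absolute. In particular, they do not depend on $\Phi$, $b$, $w_e$, $\beta^\pm$, $\mu$ or $\nu$.

The proof is in §A.3–A.4. The main obstacle is that flows on different edges may have arbitrarily different scales, so the data cannot be rounded to one grid. We split each correction into ranges of scales so that every arc matters in at most three ranges. To make this possible, we first balance the upper and lower bounds and remove the steep part of $\Phi$.

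Kernel methods compare many pairs of sparse measures on one graph. The next result avoids reading the graph again for each pair.

**Theorem 4.2 (Polylogarithmic updates).** Assume (D). Suppose that $\mathbb G$ has bounded treewidth and that $\kappa^{-1}\beta^-\le\beta^+\le\kappa\beta^-$ on $V$ for some $\kappa\ge1$. Put $L'=\kappa\varepsilon^{-1}\log(2m)$.

After $mL'^{\,O(1)}$ operations of preprocessing with $\mu=\nu=0$, a deterministic data structure maintains an $\varepsilon$-estimate in $L'^{\,O(1)}$ operations per change of the mass at one node. Hence any pair of measures with $n$ support points is compared in $nL'^{\,O(1)}$ operations. The constants depend only on the treewidth.

See §A.5 for the proof. For the bounds (1) with $w_1=w_2$, we have $\kappa=1$.

## 5 Theoretical Properties

**Connection with OST.** In [1], every point of $\mathbb G$ has a unique shortest path from $z_0$. Taken literally, this forces $\mathbb G$ to be a tree, because any edge outside the shortest-path tree contains a point with two shortest paths. If ties are broken, then for measures on $V$ formula (2) sees only the shortest-path tree.

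**Proposition 5.1 (Recovery of the OST formula).** Let $\mathbb G$ be a tree, let $\beta^\pm=\infty$ away from $z_0$, and let $[-\beta^-(z_0),\beta^+(z_0)]=\mathcal I_\alpha$. Then (4) is exactly (2). Formula (2) for $0\notin\mathcal I_\alpha$ follows by translation.

**Proposition 5.2 (Each relaxation has unbounded loss).** Under (D) and with the bounds (1), we have $\mathcal{FS}_\Phi\le\mathcal{OS}_{\Phi,0}$. For every $N$-function, the ratio $\mathcal{OS}_{\Phi,0}/\mathcal{FS}_\Phi$ can be arbitrarily large, for all choices of the root, in each of these cases:

1. $\mathbb G$ is a single edge;
2. $\mathbb G$ has cycles, and the bounds are imposed only at the root.

Both propositions are proved in §A.6.

**Remark 5.3 (Connection with EPT).** For $\Phi(t)=t$, the equality of the two expressions in (5) is linear programming duality, and the proofs of Theorems 4.1 and 4.2 apply unchanged. With the bounds (1) and $b$-Lipschitz weights, Definition 3.1 is then the dual EPT problem. By [2, Corollary 3.2], $\mathcal{FS}_\Phi=\mathrm{ET}_\lambda+\frac{b\lambda}2(\mu(\mathbb G)+\nu(\mathbb G))$. For OST, [1, Proposition 5.7] gives only an inequality.

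## 6 Related Works and Discussions

**Sobolev-type transport.** The formulas in [1–3] use the rooted derivative. So does the later work [4], which approximates a different critic constraint within a factor $2(1+\omega(\mathbb G))$. Theorem 3.2 is a standard minimax argument, and its analogue for Lipschitz critics is the flow form of the Kantorovich-Rubinstein norm [18]. The extra point $\hat s$ comes from [19]. Our main contributions are Theorems 4.1 and 4.2.

**Special $N$-functions.** For $\Phi(t)=t$ on a tree, Sato et al. [12] give an exact nearly linear algorithm. For balanced linear transport on any graph, Fox [11] obtains a bound independent of the magnitudes, with a factor $\varepsilon^{-2}$. Chen, Peng and Wang [9] solve a quadratic problem with one-sided bounds in nearly linear time.

**Convex-cost flows.** For fixed $s$, (5) is a convex-cost flow problem. The scaling method of [10] needs only function values, but uses linear programs of quadratic size. The almost-linear algorithm of [8, Theorem 10.13] requires self-concordant barriers and bounded data, and its error is additive. Theorem 4.1 needs neither requirement and gives relative error. We know of no earlier result with these guarantees, or with those of Theorem 4.2, for general $\Phi$.

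**Borrowed techniques.** Combining geometric breakpoints with iterative refinement is an idea from [9]. Contracting and deleting edges according to scale is familiar from shortest paths [14]. Lemma A.1 is a version of known dynamic programs [12, 13]. The thinning step in §A.5 is the grid construction of kernels for directional width [15].

## 7 Conclusion

The two relaxations behind OST can change its value by an unbounded factor, and removing them costs only polylogarithmic factors in the operation count. On trees, repeated comparisons take sublinear time. These are asymptotic results. We have not implemented the algorithms or optimized the exponents, and we do not address the Orlicz-EPT problem of [1] for nonlinear $\Phi$.

## Appendix A: Detailed Proofs

### A.1 Proof for Theorem 3.2

For an admissible $f$ we have $\int f\,\mathrm d\rho\le H(\rho)$. Young's inequality gives $k|Jf'|\le\Phi(kb|J|)+\Psi(|f'|/b)$. This proves "$\le$" in (4).

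For the converse, fix a spanning tree. Reach each node from $z_0$ along this tree. Reach an interior point of an edge by going to the tail of the edge and then along it. Let $\chi_x$ be the signed indicator of the route to $x$. For an edge $e$ from $u$ to $v$, put $\zeta_e=\chi_u+\mathbf 1_e-\chi_v$. Define

$$X=[-\beta^-(z_0),\beta^+(z_0)]\times\Big\{h:\int\Psi(|h|/b)\,\mathrm d\omega\le1\Big\}.$$

The second factor is convex and, by Fatou's lemma, closed in $L^1(\omega)$. It is uniformly integrable because $\Psi$ is superlinear. Hence $X$ is weakly compact.

For $(y,h)\in X$, set $f(x)=y+\int\chi_xh\,\mathrm d\omega$. Then $f\in W\!L_\Psi$ with $f'=h$ exactly when $\int\zeta_eh\,\mathrm d\omega=0$ for all $e$. Every admissible critic arises in this way.

For $\xi\in\mathbb R^E$ and finitely supported $\rho$ with $H(\rho)<\infty$, put

$$t=(\sigma-\rho)(\mathbb G),\qquad J=\int\chi_x\,(\sigma-\rho)(\mathrm dx)+\sum_e\xi_e\zeta_e.$$

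By Fubini's theorem, $(J,\rho+t\delta_{z_0})\in\mathcal F(\sigma)$ and

$$\mathcal L:=\int f\,\mathrm d(\sigma-\rho)+\sum_e\xi_e\int\zeta_eh\,\mathrm d\omega+H(\rho)=yt+\int Jh\,\mathrm d\omega+H(\rho).$$

The function $\mathcal L$ is affine and continuous on the compact convex set $X$, and it is convex in $(\rho,\xi)$. Under these conditions, the minimax theorem [17] gives $\sup_X\inf_{\rho,\xi}\mathcal L=\inf_{\rho,\xi}\sup_X\mathcal L$.

The inner infimum on the left is $\int f\,\mathrm d\sigma$ if $f$ is admissible with $f'=h$, and $-\infty$ otherwise. So the left side is $\mathcal{FS}_\Phi$. The inner supremum on the right is $H(t\delta_{z_0})+H(\rho)$ plus the right side of (3). Since $H$ is subadditive, this is at least the right side of (4). ∎

### A.2 Proof for Corollary 3.3

Replace a critic by the affine interpolation of its values at the nodes. This preserves the objective and, by (D), the bounds. By Jensen's inequality it does not increase $\int\Psi(|f'|/b)\,\mathrm d\omega$. This gives the first equality, and it shows that we may take $\beta^\pm=\infty$ inside the edges.

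Then $H(\rho)<\infty$ forces $\rho$ to be supported on $V$. Test functions vanishing outside one edge $e$ show that $J$ equals a constant $-x_e$ almost everywhere on $e$. With $x_v=\rho(\{v\})$, membership in $\mathcal F(\sigma)$ says exactly that $x$ is a $\sigma$-flow. Now put $s=1/k$ in (4). ∎

### A.3 Two Auxiliary Results

**Lemma A.1 (Piecewise linear costs on a tree).** Let $\mathbb G$ be a tree. Give each $a\in A$ a convex piecewise linear cost $g_a$ on a compact interval, with $S$ pieces in total. If a feasible $\sigma$-flow exists, an optimal one is found in $O(S\log^2S)$ operations.

*Proof.* Orient the edges away from $z_0$. Let $F_v(t)$ be the least cost of the subtree at $v$, including its arcs to $\hat s$, when $v$ sends a total of $t$ into these arcs. Then $F_v$ is the infimal convolution of $g_v$ and the functions $t\mapsto g_{vc}(t)+F_c(t+\sigma_c)$, over the children $c$ of $v$. The optimum is $F_{z_0}(\sigma_{z_0})$.

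Represent a function, up to a constant, by the left end of its domain and its ordered list of pairs (length, slope). Keep the list in a balanced search tree with subtree lengths and lazy slope increments. The three operations are as follows.

- A translation changes the left end.
- An infimal convolution adds the left ends and merges the lists by slope.
- A sum intersects the domains, cuts one list at the breakpoints of the other, and adds slopes on the resulting ranges.

A function built from $S'$ input pieces has at most $S'$ pieces. Always process the operand built from fewer input pieces into the other, at cost $O(\log S)$ per piece. Each input piece is charged $O(\log S)$ times.

To recover the flow, record at each convolution the positions of the inserted pieces, and traverse the computation backwards. At a sum, both operands receive the same argument. At a convolution with argument $t$, the inserted operand receives its left end plus the total length of its pieces lying to the left of $t$. The other operand receives the remainder. ∎

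**Lemma A.2 (Refinement across arbitrary scales).** For $a\in A$, let $\phi_a:\mathbb R\to[0,\infty)$ be convex, $\ell_a$-Lipschitz, and computable in $O(1)$ operations. The numbers $\ell_a\ge0$ are given, with $\ell_e>0$ for $e\in E$. Put $\Gamma(x)=\sum_a\phi_a(x_a)$.

Let $x^0$ be a $\sigma$-flow and $K\ge|A|$ an integer. Suppose that $\Gamma(x^0)\le K$, and that every $\sigma$-flow with $\Gamma(x)\le\Gamma(x^0)$ satisfies $\max_a\ell_a|x_a|\le K$.

Then a $\sigma$-flow of cost at most $\inf\Gamma+1/K$ is found in $O(\log K)$ rounds. Each round uses $O(m\log^2K)$ operations and one minimum-cost circulation with $O(m\log K)$ arcs and integer data bounded by $K^{O(1)}$. On a tree, a round can instead be done in $O(m\log^3K)$ operations.

*Proof.* Let $x$ be the current flow, with $\Gamma(x)\le\Gamma(x^0)$. We construct a circulation $z$ such that

$$\Gamma(x+z)-\Gamma(x)\le\tfrac16\big(\Gamma(y)-\Gamma(x)\big)+\tfrac1{12K}\tag{6}$$

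for every $\sigma$-flow $y$ with $\Gamma(y)\le\Gamma(x)$. We then keep the better of $x$ and $x+z$. After $j$ rounds the gap is at most $(5/6)^jK+1/(2K)$, which proves the lemma.

Fix such a $y$ and put $d=y-x$. Then $\ell_a|d_a|\le2K$.

*Step 1: models.* Let $Q=72K^5$, and let $U$ be the power of two in $[2KQ,4KQ)$. Put $r_a(t)=\phi_a(x_a+t)-\phi_a(x_a)$. For $u>0$, let $g_{a,u}$ interpolate $r_a$ linearly at $0,\pm u,\pm2u,\pm4u,\dots,\pm Uu$. On $[-Uu,Uu]$ it is convex, $\ell_a$-Lipschitz, and at least $r_a$. Moreover,

$$g_{a,u}(t/2)\le r_a(t)/2\qquad\text{if }t=0\text{ or }u\le|t|\le Uu.\tag{7}$$

Indeed, for $t\ne0$ choose a breakpoint $t'$ between $t/2$ and $t$. Convexity gives $g_{a,u}(t/2)\le\frac t{2t'}r_a(t')\le\frac12r_a(t)$.

*Step 2: ranges of scales.* For $\ell_a>0$, let $I_a=[1/(Q\ell_a),\,Q/\ell_a)$. Let $u_1$ be the least point of $\bigcup_aI_a$, and let $u_{j+1}$ be its least point that is at least $Qu_j$, as long as one exists. Call these numbers *scales*.

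The ranges $[u,Qu)$ are disjoint and cover $\bigcup_aI_a$. Each $I_a$ contains at most two scales, so there are at most $2K$ scales.

At scale $u$, call $a$ *free* if $\ell_au\le Q^{-2}$. Call it *active*, written $u\sim a$, if $Q^{-2}<\ell_au\le Q$. Each arc is active at no more than three scales.

Let $G_u$ consist of the active arcs, with each component of the free arcs contracted to a point and isolated points discarded. These graphs have at most $3|A|$ arcs in total. We build them in $O(m\log m)$ operations by union-find, in decreasing order of $u$.

*Step 3: a comparison solution.* By flow decomposition, $d$ is a sum of at most $K$ flows around simple cycles, with values $\theta_i>0$ and with signs agreeing with $d$. Let $d^u$ be the sum of those with $\theta_i\in[u,Qu)$.

If cycle $i$ uses $a$, then $\ell_a\theta_i\le2K<Q$. Hence $d^u$ uses only active and free arcs, so it induces a circulation of $G_u$. Its nonzero entries have absolute value in $[u,Uu]$.

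If cycle $i$ uses $a$ and $\ell_a\theta_i\ge1/Q$, then $\theta_i\in I_a$. In that case $\theta_i$ lies in the range of a scale at which $a$ is active. Therefore

$$\ell_a\Big|d_a-\sum_{u\sim a}d^u_a\Big|\le K/Q.$$

A convex function vanishing at zero is superadditive on numbers of the same sign. Thus $\sum_{u\sim a}r_a(d_a^u)\le r_a(d_a)+K/Q$, and (7) gives

$$\sum_a\sum_{u\sim a}g_{a,u}(d^u_a/2)\le\tfrac12\big(\Gamma(y)-\Gamma(x)\big)+K^2/Q.\tag{8}$$

*Step 4: one integer problem.* In $G_u$, measure flow in units of $u$. Each model then has integer breakpoints in $[-U,U]$ and slopes in $[-Q,Q]$. Round the slopes down to multiples of $Q^{-2}$ by bisection, keeping the value at zero. This preserves convexity and changes each model by at most $U/Q^2\le4K/Q$.

Replace each linear piece by an arc whose capacity is its length. Pieces to the right of zero give forward arcs with the slope as cost. Pieces to the left give reverse arcs with the negated slope as cost. By convexity, this represents the rounded model exactly.

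After multiplying costs by $Q^2$, the disjoint union of the $G_u$ is an integer problem of the stated size. Let $(z^u)$ be its optimal solution, in the original units. There are at most $3K$ models, so (8) yields

$$\sum_a\sum_{u\sim a}g_{a,u}(z^u_a)\le\tfrac12\big(\Gamma(y)-\Gamma(x)\big)+25K^2/Q.\tag{9}$$

*Step 5: recombination.* Let $T$ be a minimum spanning tree of $(V\cup\{\hat s\},A)$ for the weights $\ell_a$. At every scale, the free arcs of $T$ span each component of the free arcs. So $z^u$ extends through them to a circulation of the whole graph. On each such arc,

$$\ell_a|z^u_a|\le\ell_aKUu\le4K^2/Q.$$

Put $z=\frac13\sum_uz^u$. The individual extensions need not be formed. Outside $T$, each $z_a$ is a sum of at most three known terms, and conservation determines $z$ on $T$ in linear time.

Convexity, $r_a(0)=0$ and the Lipschitz bound give

$$r_a(z_a)\le\frac13\sum_{u\sim a}g_{a,u}(z^u_a)+\frac{8K^3}{3Q}.$$

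Sum over $a$ and apply (9). The total error is at most $(25K^2+8K^4)/(3Q)\le6K^4/Q=1/(12K)$. This proves (6).

*Trees.* Here we skip Steps 2–5. For $\ell_a>0$, use the single model $g_a=g_{a,u}$ with $u=1/(Q\ell_a)$. Then $|d_a|\le Uu$ and

$$g_a(d_a/2)\le r_a(d_a)/2+1/Q.$$

This follows from (7) if $|d_a|\ge u$, and from the Lipschitz bound otherwise. For $\ell_v=0$, use the zero function on $|t|\le\sum_eU/(Q\ell_e)$, a restriction already implied by conservation. Lemma A.1 finds a circulation minimizing $\sum_ag_a(z_a)$. Comparing it with $d/2$ gives (6). ∎

### A.4 Proof for Theorem 4.1

Write $F(\beta)$ for the value (5) with node bounds $\beta^\pm$, and $F$ for the value with the given bounds. Put

$$\mathcal B=\Big\{\tau\in\mathbb R^E:\sum_e\psi_e(\tau_e)\le1\Big\},\qquad\mathcal N(x)=\inf_{s>0}\Big(s+\sum_es\varphi_e(|x_e|/s)\Big).$$

By (3) and Jensen's inequality, $\mathcal N$ is the support function of $\mathcal B$.

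Let $\ell_e=2/c_e$. Convexity gives $\varphi_e(t)\ge\ell_et/4-1$, and the choice $s=1/c_e$ gives $\mathcal N(\mathbf 1_e)\le\ell_e$. Hence

$$\tfrac14\max_e\ell_e|x_e|\le\mathcal N(x)\le\sum_e\ell_e|x_e|\le4m\,\mathcal N(x).\tag{10}$$

In particular, admissible critics satisfy $|\nabla_ef|\le\ell_e$. We may therefore truncate all bounds at $\beta^+(z_0)+\beta^-(z_0)+\sum_e\ell_e$, and assume that they are finite.

*Step 1: a coarse estimate.* Take a minimum spanning tree of $\mathbb G$ for the weights $\ell_e$. Among the $\sigma$-flows that use only this tree and the arcs to $\hat s$, minimize

$$\sum_e\ell_e|x_e|+\sum_vH_v(x_v).$$

Some optimal flow is acyclic, so we may impose $|x_a|\le\sum_v|\sigma_v|$ and apply Lemma A.1. Let $x^0$ be the solution and $Z$ its cost.

Rerouting all other edges along the tree multiplies $\sum_e\ell_e|x_e|$ by at most $m$. So (10) gives $F\le Z\le4m^2F$. If $Z=0$, return $0$. Otherwise divide $\sigma$ and $x^0$ by $Z$, and multiply the final output by $Z$. We may thus assume $Z=1$, so that $1/(4m^2)\le F\le1$. Set

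$$\eta=1/\lceil80m^3/\varepsilon\rceil,\qquad K=\eta^{-2}.$$

*Step 2: balancing the bounds.* Let $f$ be an optimal critic. Each term $x^0_a\nabla_af$ is at most the cost of arc $a$ in Step 1. These costs are nonnegative and sum to $1$, while the terms sum to $F\ge0$. Hence every term lies in $[-1,1]$. In particular, $|f(v)x_v^0|\le1$.

Let $d_\ell$ be the path metric of $\mathbb G$ with lengths $\ell_e$. By Dijkstra's algorithm, compute

$$p^\pm(v)=\min_{u\in V}\Big(\min\{\beta^\pm(u),1/|x^0_u|\}+d_\ell(u,v)\Big),$$

where $1/0=\infty$. Then $-p^-\le f\le p^+$ and $0\le p^\pm\le\beta^\pm$, so $F(p)=F$.

The function $g=p^+-p^-$ satisfies $|\nabla_eg|\le2\ell_e$ and $|g(v)x^0_v|\le1$. Thus $(\nabla_eg)_e\in8m\mathcal B$ by (10), and $|\langle g,\sigma\rangle|\le2+|V|\le4m$.

Put $q^\pm=p^\pm+\eta p^\mp$. If $\tilde f$ is admissible for $q$, then

$$-(1+\eta)p^-\le\tilde f+\eta g\le(1+\eta)p^+.$$

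So $(\tilde f+\eta g)/(1+8m\eta)$ is admissible for $p$. It follows that

$$F\le F(q)\le F+12m\eta.\tag{11}$$

Define $\ell_v=p^+(v)+p^-(v)$ and $\phi_v(t)=q^+(v)t_++q^-(v)t_-$. Then $\phi_v$ is $\ell_v$-Lipschitz, and

$$\phi_v(t)\ge\eta\ell_v|t|,\qquad\ell_v|x^0_v|\le2.\tag{12}$$

*Step 3: removing the steep part of $\Phi$.* Let $\Delta_e=\eta/\ell_e$. By bisection, find the largest integer $j\in[0,8K]$ with

$$\varphi_e((j+1)\Delta_e)-\varphi_e(j\Delta_e)\le\eta.$$

The value $j=0$ qualifies because $\varphi_e(\Delta_e)\le\Delta_e/c_e=\eta/2$. Put $t_e=j\Delta_e$ and

$$\tilde\varphi_e(t)=\varphi_e(\min\{t,t_e\})+\ell_e(t-t_e)_+.$$

This function is convex, nondecreasing and $\ell_e$-Lipschitz. We claim that

$$\tilde\varphi_e\le\varphi_e+2\eta\quad\text{on }[0,8K\Delta_e].\tag{13}$$

If $j=8K$, the two functions agree there. Otherwise the slopes of $\varphi_e$ exceed $\ell_e$ beyond $t_e+2\Delta_e$, so the difference is at most $2\Delta_e\ell_e=2\eta$.

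Define

$$\Gamma_s(x)=\sum_es\tilde\varphi_e(|x_e|/s)+\sum_v\phi_v(x_v),\qquad W(s)=s+\inf_{\sigma\text{-flows }x}\Gamma_s(x).$$

Split each $x_e$ into its truncation to $[-st_e,st_e]$ and the remainder. The triangle inequality for $\mathcal N$ and (10) give

$$\mathcal N(x)\le s+\sum_es\tilde\varphi_e(|x_e|/s).\tag{14}$$

Hence $W\ge F(q)\ge F$.

Conversely, take a pair $(x,s)$ whose cost in (5), with bounds $q$, is at most $F(q)+\eta$. Replace $s$ by $\max\{s,\eta\}$. Since $s\varphi_e(t/s)$ is nonincreasing in $s$, (11) shows that the cost is now at most $F+14m\eta\le2$. So $s\in[\eta,2]$, and (10) gives $|x_e|/s\le8/(\eta\ell_e)=8K\Delta_e$. By (13),

$$F\le\min_{[\eta,2]}W\le F+18m\eta.\tag{15}$$

*Step 4: the univariate search.* For every $s>0$ we have $\Gamma_s(x^0)\le\sum_a\ell_a|x^0_a|\le5m$. Suppose $s\le2$ and $\Gamma_s(x)\le5m$. Then $\ell_e|x_e|\le28m$ by (10) and (14), and $\ell_v|x_v|\le5m/\eta$ by (12). Both bounds are at most $K$. Lemma A.2 therefore returns a number in $[W(s),W(s)+1/K]$.

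The function $W$ is convex because $\Gamma_s(x)$ is jointly convex in $(x,s)$. Also $0\le W(s)\le s+5m$ on $(0,\infty)$, so $W$ is $(5m/\eta)$-Lipschitz on $[\eta,2]$.

Run ternary search on $[\eta,2]$. At each step, estimate $W$ at the two trisection points and discard the outer third next to the larger estimate. By convexity, the minimum over the remaining interval rises by at most $1/K$.

After $n=\lceil\log_{3/2}(10m/\eta^2)\rceil$ steps, $W$ varies by at most $\eta$ on the remaining interval. Output the estimate at any of its points. Since $n+1\le1/\eta$, (15) shows that the output lies between $F$ and

$$F+20m\eta\le F+\frac{\varepsilon}{4m^2}\le(1+\varepsilon)F.$$

We made $O(L)$ calls to Lemma A.2, and $\log K=O(L)$. This gives all the stated bounds. ∎

### A.5 Proof for Theorem 4.2

Truncate the bounds as after (10). This preserves the hypothesis on $\kappa$.

*Step 1: clusters.* For $C\subset A$, let $\partial C$ be the set of nodes of $V$ incident both to an arc in $C$ and to an arc outside $C$.

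A graph of bounded treewidth has a rooted binary tree decomposition of bounded width and logarithmic depth, computable in linear time [16]. Assign each arc to one bag containing its ends in $V$. Attach the $O(1)$ arcs of each bag as leaves, then binarize and prune. We obtain a binary tree of depth $D=O(\log 2m)$ whose leaves are the arcs. The leaves of any rooted subtree form a *cluster* $C$. Its boundary lies in one bag, so $|\partial C|=O(1)$.

For $r\in[0,1]$, define

$$S_C(r)=\Big\{\Big(f|_{\partial C},\sum_{v\in C\cap V}\sigma_vf(v)\Big):\ -\beta^-\le f\le\beta^+\text{ on }V,\ \sum_{e\in C\cap E}\psi_e(\nabla_ef)\le r\Big\}.$$

This is a convex set in bounded dimension. It contains $0$, increases with $r$, and satisfies $-\kappa^{-1}S_C(r)\subset S_C(r)$. By (5), $F:=\mathcal{FS}_\Phi=\max S_A(1)$.

Let $C$ have children $C_1,C_2$. For sets $Y_i\subset\mathbb R^{\partial C_i}\times\mathbb R$, form $Y_1\bowtie Y_2$ as follows. Take all pairs of points that agree on $\partial C_1\cap\partial C_2$, retain their values on $\partial C$, and add their last coordinates. This operation commutes with scaling both sets by the same factor. Every node touched by both children lies in $\partial C_1\cap\partial C_2$, so critics can be glued. Therefore

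$$S_C(r)=\bigcup_{r_1+r_2\le r}S_{C_1}(r_1)\bowtie S_{C_2}(r_2).\tag{16}$$

*Step 2: the stored polytopes.* In this proof, put $\eta=\varepsilon/(4(D+1))$. Let $\mathcal R=\{1,(1+\eta)^{-1},(1+\eta)^{-2},\dots,r_0\}$, stopping at the first $r_0\le\eta/|A|$.

For each cluster $C$ of height $j$ and each $r\in\mathcal R$, we store a polytope $P_C(r)$ spanned by $(\kappa/\eta)^{O(1)}$ points, such that

- (a) $0\in P_C(r)\subset S_C(r)$;
- (b) $S_C(r')\subset(1+\eta)^{j+1}P_C(r)$ whenever $r'\ge0$ and $(1+\eta)^j(r'+|C|r_0)\le r$.

*Step 3: leaves.* For $C=\{v\}$, the set $S_C(r)$ is a segment, which we store exactly. For $C=\{e\}$, it is a rectangle containing $0$ intersected with the strip $|\nabla_ef|\le\vartheta$, where

$$\vartheta=\inf_{t>0}\frac{r+\varphi_e(t)}t.$$

For $t\le rc_e/2$, the quotient is at least $2/c_e$, which is at least its value at $c_e$. At $t^*=6c_e/\eta$ we have $\varphi_e(t^*)\ge3/\eta$. Since $\varphi_e(t)/t$ is nondecreasing, the quotient at $t^*$ is at most $1+\eta/3$ times its value at any larger $t$. Finally, rounding $t$ down by a factor of at most $1+\eta/3$ increases the quotient by at most that factor.

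So its minimum over a geometric grid of ratio $1+\eta/3$ in $[rc_e/2,t^*]$ lies in $[\vartheta,(1+\eta)\vartheta]$. Divide this minimum by $1+\eta$ and use it in place of $\vartheta$. The resulting polygon satisfies (a) and (b).

*Step 4: merging and thinning.* Let $Y$ consist of $0$ and finite spanning sets for all the polytopes

$$P_{C_1}(r_1)\bowtie P_{C_2}(r_2),\qquad r_1,r_2\in\mathcal R,\quad r_1+r_2\le r.$$

Each of these is the image of a set of nonnegative coefficients subject to $O(1)$ linear equations. Enumerating basic solutions therefore produces $Y$ in $L'^{\,O(1)}$ operations. By (a) and (16), $Y\subset S_C(r)$.

If $Y=\{0\}$, store $\{0\}$. Otherwise choose from $Y$, by enumeration, a basis $y_1,\dots,y_d$ of its span with maximal volume. By Cramer's rule, all points of $Y$ have coordinates in $[-1,1]$ in this basis. Divide the cube into cells of side at most $\eta/(\kappa d)$. Let $Y'$ contain the basis and one point of $Y$ from each occupied cell. Set

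$$P_C(r)=\operatorname{conv}\big(Y'\cup(-\kappa^{-1}Y')\big).$$

Property (a) and the size bound hold. Two points in the same cell differ by an element of $\eta\operatorname{conv}\{\pm y_i/\kappa\}\subset\eta P_C(r)$. Hence

$$\operatorname{conv}Y\subset(1+\eta)P_C(r).\tag{17}$$

To verify (b), use (16) to place a given point of $S_C(r')$ in $S_{C_1}(r_1')\bowtie S_{C_2}(r_2')$, with $r_1'+r_2'\le r'$. The numbers $(1+\eta)^{j-1}(r_i'+|C_i|r_0)$ lie in $[r_0,1]$. Round them up to $r_i\in\mathcal R$. Then

$$r_1+r_2\le(1+\eta)^j(r'+|C|r_0)\le r.$$

By induction, the point lies in $(1+\eta)^j\big(P_{C_1}(r_1)\bowtie P_{C_2}(r_2)\big)$. Now (17) gives (b).

*Step 5: output and updates.* Let $r'=(1+\eta)^{-D}-\eta\ge1-\varepsilon/4$. Multiplying an optimal critic by $r'$ shows that $r'F\in S_A(r')$. Properties (a) and (b) give

$$F\ge\max P_A(1)\ge(1+\eta)^{-D-1}r'F\ge(1-\varepsilon/4)^2F\ge\frac F{1+\varepsilon}.$$

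Thus $(1+\varepsilon)\max P_A(1)$ is an $\varepsilon$-estimate.

There are $O(m)$ clusters, and each is computed from its children in $L'^{\,O(1)}$ operations. A change of $\sigma_v$ affects only the at most $D+1$ clusters containing the arc $v$. Recomputing them from the leaf upwards restores (a) and (b), so errors do not accumulate over updates. To compare a pair of measures, insert their masses, read the estimate, and remove the masses. ∎

### A.6 Proofs for Propositions 5.1 and 5.2

*Proposition 5.1.* Orient the tree away from $z_0$. If $H(\rho)<\infty$, then $\rho$ is supported at $z_0$. Constant test functions give $\rho=\sigma(\mathbb G)\delta_{z_0}$. Testing with $f(x)=\int_{[z_0,x]}h\,\mathrm d\omega$ and using Fubini's theorem gives $J=\sigma(\Lambda(\cdot))$ almost everywhere.

This pair does belong to $\mathcal F(\sigma)$, and $H(\rho)=\max_{y\in\mathcal I_\alpha}y\,\sigma(\mathbb G)$. So (4) becomes (2). Translating the interval by $c$ adds $c\,\sigma(\mathbb G)$ to both sides of (2), which handles the case $0\notin\mathcal I_\alpha$. ∎

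*Proposition 5.2.* Route $\sigma$ along the shortest-path tree and send the excess from $z_0$ to $\hat s$. After minimizing over $s$, this competitor in (5) has cost $\mathcal{OS}_{\Phi,0}$. This proves the inequality.

For the examples, take $\sigma=\delta_u-\delta_v$ and constant positive weights $w_1,w_2$. A unit flow along a path of length $l$ costs $c(l)=\inf_{s>0}s(1+l\Phi(b/s))$. By convexity,

$$\frac b{\Phi^{-1}(1/l)}\le c(l)\le\frac{2b}{\Phi^{-1}(1/l)}.$$

On a single edge of length $l\to\infty$, OST equals $c(l)\to\infty$. Meanwhile $\mathcal{FS}_\Phi\le\beta^+(u)+\beta^-(v)$ stays bounded.

Next, join $u$ and $v$ by $n$ internally disjoint paths with lengths in $[1,2]$, chosen so that shortest paths between nodes are unique. For every root, OST is at least $c(1)>0$. Sending $1/n$ along each path gives, with $t_n=\Phi^{-1}(1/(2n))$,

$$\mathcal{FS}_\Phi\le\frac{c(2n)}n\le4b\,\frac{\Phi(t_n)}{t_n}\longrightarrow0.$$

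This flow uses no arc to $\hat s$, so the estimate also holds when the bounds are imposed only at the root. ∎
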